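# Stopping parameters of optimal worst-case order for Lagrangian smoothing of quadratic assignment problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Quadratic assignment problem; Lagrangian smoothing; Frank–Wolfe algorithm; KKT point; NP-hardness

**Abstract.** Xia's Lagrangian smoothing algorithm for the symmetric quadratic assignment problem stops at a permutation that is a KKT point of a subproblem with parameter $\mu$. Larger $\mu$ gives a stronger certificate. For $n\times n$ data with entries in $[0,1]$, the known proof may require $\mu$ of order $-n^2$. For such data we show that the worst-case order for the unchanged algorithm, over all starting points, is $-n$. With one added local step and a suitable parameter sequence, the algorithm stops after polynomially many linear assignment problems at $\mu\ge-5\min\{\Delta^{1/2},S^{1/3}\}$, where $\Delta$ and $S$ are the largest row sum and the total sum of the flow matrix. This is optimal in the worst case up to a constant factor. Moreover, for an absolute constant $c>0$, it is NP-hard to find a permutation KKT point for $\mu=-c\sqrt n$, even when one exists for $\mu=0$.

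## 1. Introduction

We consider the quadratic assignment problem (QAP)

$$\min\ f(X)=\operatorname{trace}(AXBX^T)\quad\text{s.t.}\quad X\in\Pi_n,\tag{1.1}$$

where $\Pi_n$ is the set of permutation matrices of order $n\ge2$. The flow matrix $A$ and the distance matrix $B$ are symmetric throughout. Continuation methods replace (1.1) by the subproblems $QAP(\mu)$,

$$\min\ PL(X;\mu)=f(X)+\mu\|X\|^2\quad\text{s.t.}\quad X\in P_n,\tag{1.2}$$

where $P_n$ is the set of doubly stochastic matrices and $\mu$ is gradually lowered.

Xia [14] treated these subproblems by a truncated Frank–Wolfe method. His main result [14, Theorem 3.1] is that the resulting algorithm, LagSA, stops at a permutation KKT point of some $QAP(\mu_l)$ if $\mu_l\to-\infty$. The value of this conclusion depends on $\mu_l$, which enters his error bounds [14, Theorems 3.3 and 3.4]. The proof waits until (1.2) is strictly concave and every permutation is a KKT point. At that stage the conclusion no longer distinguishes one permutation from another.

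Concavity is also central to related work. It underlies the reformulation of Bazaraa and Sherali [4] and the methods PATH [15], GNCCP [11] and DS++ [8]. Jiang, Liu and Wen [10, Theorem 4.2] proved finite termination for $L_p$ regularization, again by passing a concavity threshold. Nguyen et al. [13, Theorem 15] recently proved finite termination for a concave graph alignment objective. Integrality without full concavity has been studied for special instances, such as isomorphic graphs [7] and probably concave energies [12]. Computing possibly fractional KKT points of general quadratic programs is CLS-complete [9]. We have found no published result that determines how far $\mu$ must be lowered before a permutation KKT point can be computed.

In this article we answer this question, in the worst case and up to constant factors. Suppose for now that all entries of $A$ and $B$ lie in $[0,1]$. Let $\Delta$ and $S$ be the largest row sum and the total sum of $A$. The concavity threshold can then be as low as $-n^2/4$. We prove the following.

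1. LagSA with one added step and a suitable parameter sequence stops at $\mu\ge-5\min\{\Delta^{1/2},S^{1/3}\}\ge-5\sqrt n$. With Xia's choice of $4n$ inner iterations it solves $O(n^{3/2})$ linear assignment problems (Theorem 3.1 and Corollary 3.1).
2. The added step is needed. LagSA itself always stops once $\mu<-2n$, but from some starting points it stalls until $\mu\le-n/2$ (Theorem 3.2).
3. Both exponents in the first result are optimal. On some instances no permutation is a KKT point for $\mu>-c\min\{\Delta^{1/2},S^{1/3}\}$ (Theorem 4.1).
4. Unless P = NP, the order $\sqrt n$ cannot be improved in polynomial time even on instances that have a permutation KKT point for $\mu=0$ (Theorem 4.2).

The added step cuts the alternating cycles of a Frank–Wolfe direction into short pieces. We take this device from the rounding procedures of Arora, Frieze and Kaplan [2] and Chekuri, Vondrák and Zenklusen [5]. Cyclic exchanges were used in local search for QAP by Ahuja et al. [1]. The hardness proof follows a pattern familiar from pure equilibria in games, in which a violated clause activates a gadget with no stable state.

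Section 2 describes the algorithm and Section 3 analyzes its termination. Section 4 proves the lower bounds, and Section 5 concludes.

**Notation.** We use the Frobenius inner product and norm, and $e$ is the all-ones vector. Matrices $P,Q\in\Pi_n$ correspond to permutations $\pi,\sigma$ by $P_{i\pi(i)}=Q_{i\sigma(i)}=1$. The number of rows in which they differ is $d(P,Q)=d(\pi,\sigma)$. As in [14], $\hat\lambda_{\min}$ and $\hat\lambda_{\max}$ are the extreme values of $f(D)/\|D\|^2$ over nonzero $D$ with zero row and column sums. For general real data put

$$a=\max_{i,k}|A_{ik}|,\quad \Delta_i=\sum_k|A_{ik}|,\quad \Delta=\max_i\Delta_i,\quad S=\sum_i\Delta_i,\quad \omega=\max_{j,k}B_{jk}-\min_{j,k}B_{jk}.$$

We assume $a\omega>0$, since otherwise $f$ is constant on $P_n$.

## 2. Lagrangian smoothing algorithm with arc moves

We first recall LagSA. An inner iteration at $X\in P_n$ finds a solution $Q\in\Pi_n$ of the linear assignment problem (LAP)

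$$\min_{Q\in\Pi_n}\ \langle AXB+\mu X,Q\rangle .\tag{2.1}$$

If $X$ is a permutation matrix that solves (2.1), the algorithm stops. Otherwise it finds $\alpha^*\in[0,1]$ minimizing $PL(X+\alpha(Q-X);\mu)$ and moves to

$$X+(1-\beta+\beta\alpha^*)\alpha^*(Q-X),$$

where $\beta\in[0,1]$ is fixed. It performs $m$ inner iterations for each of the values $\mu_0>\mu_1>\cdots$, where $\mu_0\ge-\hat\lambda_{\min}$.

**Definition 2.1.** For $P\in\Pi_n$ let

$$\mu(P)=\min_{Q\in\Pi_n\setminus\{P\}}\frac{\langle APB,Q-P\rangle}{d(P,Q)},\qquad\text{and put}\quad \mu^*=\max_{P\in\Pi_n}\mu(P).$$

**Lemma 2.1.** *A matrix $P\in\Pi_n$ is a KKT point of $QAP(\mu)$ if and only if $\mu\le\mu(P)$.*

**Proof.** The constraints are linear, so $P$ is a KKT point exactly when it solves (2.1) with $X=P$. Since $\langle P,Q-P\rangle=-d(P,Q)$, this means $\langle APB,Q-P\rangle\ge\mu\,d(P,Q)$ for all $Q\in\Pi_n$. □

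Thus no method can stop at a permutation KKT point while $\mu>\mu^*$. We shall often use the identity

$$f(X+D)=f(X)+2\langle AXB,D\rangle+f(D).\tag{2.2}$$

**Lemma 2.2.**

*(a) For $P\in\Pi_n$ and all $i,j,j'$, we have $|(APB)_{ij}-(APB)_{ij'}|\le\omega\Delta_i$.*

*(b) If the rows of $D$ sum to zero and have $\ell_1$-norms $2\delta_i$, then $|f(D)|\le2\omega\sum_{i,k}|A_{ik}|\delta_i\delta_k$.*

**Proof.** Part (a) follows from $(APB)_{ij}=\sum_kA_{ik}B_{\pi(k)j}$. For (b), write $f(D)=\sum_{i,k}A_{ik}(DBD^T)_{ik}$. Adding a constant to all entries of $B$ does not change $DBD^T$, so we may assume that they lie in $[-\omega/2,\omega/2]$. Then $|(DBD^T)_{ik}|\le2\omega\delta_i\delta_k$. □

The rows in which $P$ and $Q$ differ split into cycles $(i_1,\dots,i_c)$ with $\sigma(i_t)=\pi(i_{t+1})$, where subscripts are taken modulo $c$.

**Definition 2.2.** An *arc* is a sequence $(i_u,\dots,i_v)$ of consecutive rows of one cycle, possibly the whole cycle. Its *arc move* is the permutation that sends $i_t$ to $\sigma(i_t)$ for $u\le t<v$, sends $i_v$ to $\pi(i_u)$, and agrees with $\pi$ elsewhere.

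There are at most $n^2$ arcs. Extending an arc by one row changes its move by a transposition, whose effect on $f$ is computed in $O(n)$ operations. All arc moves can therefore be evaluated in $O(n^3)$ operations, the same order as one LAP.

**Algorithm 2.1.**

*Step 1.* Choose $X\in P_n$, $m\ge1$, $\beta\in[0,1]$, $\varepsilon>0$ and $\mu_0\ge-\hat\lambda_{\min}$. Let $P$ be any permutation matrix and set $l:=0$.

*Step 2.* Update $X$ by $m$ inner iterations of LagSA with $\mu=\mu_l$. If its stopping test is met, return $X$.

*Step 3.* Replace $P$ by the matrix of least $f$ among $P$ and the LAP solutions found in Step 2.

*Step 4.* Solve (2.1) at the point $P$ with $\mu=\mu_l$. If $P$ is optimal, return $P$. Otherwise let $Q$ be an optimal solution, and let $P'$ minimize $f$ among $Q$ and the arc moves from $P$ towards $Q$. If $f(P')\le f(P)-2\varepsilon$, set $P:=P'$ and repeat Step 4.

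*Step 5.* Choose $\mu_{l+1}<\mu_l$, set $l:=l+1$ and go to Step 2.

Steps 3 and 4 do not alter $X$. With the same parameters and tie-breaking, Algorithm 2.1 therefore never stops in a later outer iteration than LagSA.

## 3. Convergence analysis

For $1\le k\le n$, let $R_k$ be the $(k+1)$-th largest of $\Delta_1,\dots,\Delta_n$, with $R_n=0$. Define

$$\kappa_k=\max_{1\le|T|\le2k}\frac1{|T|}\sum_{i,j\in T}|A_{ij}|,\qquad \tau=\omega\min_{1\le k\le n}\Big(\kappa_k+\frac{3R_k}{2k}\Big),\tag{3.1}$$

where $T$ ranges over sets of indices. The algorithm does not need to know $\tau$. An explicit bound is given in terms of

$$\tau_0=\omega\min\{(a\Delta)^{1/2},(a^2S)^{1/3}\}.$$

**Lemma 3.1.** *We have $\tau\le4\tau_0$.*

**Proof.** Let $\theta$ be either $(\Delta/a)^{1/2}$ or $(S/a)^{1/3}$. Then $1\le\theta\le n$. Take $k=\lfloor\theta\rfloor\in[\theta/2,\theta]$.

In both cases $R_k\le a\theta^2$, because $R_k\le\Delta$ and $R_k\le S/(k+1)$. Also $\kappa_k\le2ak$. The convex function $2k+3\theta^2/(2k)$ of $k$ is at most $4\theta$ at both ends of $[\theta/2,\theta]$. Hence $\tau\le4a\omega\theta$. □

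**Lemma 3.2.** *Let $P\ne Q$ be permutation matrices and $d=d(P,Q)$. There are arc moves $P_1,\dots,P_b$ from $P$ towards $Q$, with $1\le b\le d$, such that*

$$\sum_{j=1}^b\big(f(P_j)-f(P)\big)\le2\langle APB,Q-P\rangle+2\tau d.\tag{3.2}$$

**Proof.** Let $k$ attain the minimum in (3.1). Call row $i$ *light* if $\Delta_i\le R_k$. At most $k$ rows are not light.

We partition the cycles into arcs. A cycle of length $c\le2k$ is kept whole. A longer cycle contains a light row, and we number it so that $i_c$ is light. Starting from $i_1$, end each arc at the first light row that gives it at least $k$ rows, or at $i_c$ if that comes first.

Any $k+1$ consecutive rows include a light row, so each arc has at most $2k$ rows. All arcs of the cycle but the last have at least $k$ rows. Their number is therefore at most $c/k+1\le3c/(2k)$.

Let $P_j=P+D_j$ be the corresponding moves. Then

$$\sum_jD_j=Q-P+E,$$

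where $E$ is nonzero only in the last rows of the arcs of cycles that were cut. There are at most $3d/(2k)$ such rows. Each is light, and the corresponding row of $E$ is a difference of two unit vectors. Lemma 2.2 gives

$$\langle APB,E\rangle\le\frac{3d}{2k}\,\omega R_k,\qquad \sum_jf(D_j)\le2\omega\kappa_kd .$$

Summing (2.2) over $j$ proves (3.2). □

**Theorem 3.1.** *Let $A,B$ be symmetric and $\varepsilon>0$. Algorithm 2.1 stops no later than the first outer iteration in which*

$$\mu_l\le-\min\{\tau,\hat\lambda_{\max}\}-\varepsilon.\tag{3.3}$$

*If it stops in outer iteration $l$, it returns a permutation KKT point of $QAP(\mu_l)$ and has solved at most*

$$(m+1)(l+1)+\frac{\omega S}{2\varepsilon}$$

*LAPs, with $O(n^3)$ further arithmetic operations for each.*

**Proof.** The values of $f$ on $\Pi_n$ lie in an interval of length at most $\omega S$. The value $f(P)$ never increases during the run, and each accepted move lowers it by at least $2\varepsilon$. So at most $\omega S/(2\varepsilon)$ moves are accepted in total. Apart from these, an outer iteration solves at most $m+1$ LAPs. Both stopping tests certify a KKT point.

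Suppose now that (3.3) holds and that $P$ fails the test in Step 4. With $d=d(P,Q)$, we then have $\langle APB,Q-P\rangle<\mu_ld$.

If $\mu_l\le-\tau-\varepsilon$, the right side of (3.2) is less than $-2\varepsilon d$. As $b\le d$, some arc move lowers $f$ by more than $2\varepsilon$.

If $\mu_l\le-\hat\lambda_{\max}-\varepsilon$, then (2.2) and $\|Q-P\|^2=2d$ give

$$f(Q)-f(P)<2d(\mu_l+\hat\lambda_{\max})\le-2\varepsilon .$$

In either case a move is accepted. Step 5 is therefore not reached, and Step 4 ends by returning $P$. □

**Corollary 3.1.** *Take $\varepsilon=\tau_0$ and $\mu_0=n^2\tau_0$. Halve the parameter until it is at most $\tau_0$, and then use the values $0,-\tau_0,\dots,-5\tau_0$. Algorithm 2.1 solves $O(m\log n+n^{3/2})$ LAPs and returns $P\in\Pi_n$ with*

$$\mu(P)\ge-5\tau_0\ge-5a\omega\sqrt n .$$

*Moreover,*

$$f(P)\le\min_{\Pi_n}f+2n\max\{0,\,5\tau_0-\hat\lambda_{\min}\}.$$

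**Proof.** Centering the entries of $B$ and bounding spectral norms by absolute row sums gives $|\hat\lambda_{\min}|\le\Delta n\omega/2$. This is at most $n^2\tau_0$, since $\Delta\le na$ and $\tau_0\ge a\omega$. So $\mu_0$ is admissible.

By Lemma 3.1, the value $-5\tau_0$ satisfies (3.3). There are $O(\log n)$ outer iterations, and $S\le n\Delta\le n^2a$ gives

$$\frac{\omega S}{\tau_0}=\max\Big\{\frac{S}{(a\Delta)^{1/2}},\Big(\frac Sa\Big)^{2/3}\Big\}\le n^{3/2}.$$

Finally, (2.2) yields $f(Q)-f(P)\ge2d(P,Q)(\mu(P)+\hat\lambda_{\min})$ for every $Q\in\Pi_n$. □

**Remark 3.1.** The argument for Step 4 applies to any starting permutation, for instance the output of LagSA. For rational data, with $\tau_0$ rounded up to a nearby rational number, Step 4 alone runs in polynomial time in the bit model.

**Remark 3.2.** If $A$ is the adjacency matrix of a graph with $O(n)$ edges, then $\tau=O(\omega n^{1/3})$, whatever its maximum degree. If the graph is planar, $k=n$ in (3.1) gives $\tau\le6\omega$.

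We next determine what LagSA achieves without the added steps.

**Theorem 3.2.**

*(a) If $\mu_l<-2\omega\Delta$, then LagSA stops within two inner iterations from the start of outer iteration $l$.*

*(b) For every $n\ge6$ with $n\equiv2\pmod4$, there are symmetric $0$–$1$ matrices $A,B$ with $\omega\Delta=n/2$ and $\hat\lambda_{\min}=0$, and a point $X_0\in P_n$, with the following property. Started at $X_0$ with $\mu_0=0$, LagSA does not stop while $\mu_l>-n/2$, for any $m$, $\beta$ and tie-breaking rule.*

**Proof.** (a) Lemma 2.2(a) gives $\mu(P)\ge-\omega\Delta$ for every $P\in\Pi_n$. It therefore suffices to reach a permutation in one iteration.

Let $Q$ solve (2.1) at $X$, and suppose that $D=Q-X\ne0$. Row $i$ of $D$ has $\ell_1$-norm $2\delta_i$, where $\delta_i=D_{i\sigma(i)}$. By Lemma 2.2(b) and the symmetry of $A$,

$$f(D)\le2\omega\Delta\sum_i\delta_i^2\le2\omega\Delta\|D\|^2 .$$

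Hence $PL(X+\alpha D;\mu_l)$ is strictly concave in $\alpha$. Its derivative at $0$ is nonpositive, so $\alpha^*=1$ and the next iterate is $Q$.

(b) Let $z_i=(-1)^i$ and $A=B=(ee^T+zz^T)/2$. On $P_n$,

$$f(X)=\frac{n^2+(z^TXz)^2}{4},\qquad AXB=\frac{n\,ee^T+(z^TXz)\,zz^T}{4}.$$

Thus $\hat\lambda_{\min}=0$ and $\hat\lambda_{\max}=n^2/4$. Let $X_0$ be the average of the identity matrix and the cyclic shift matrix, so that $z^TX_0z=0$.

Every $Q\in\Pi_n$ has $z^TQz\equiv n\pmod4$, and so $z^TQz\ne0$. For $\mu=0$ the line search therefore gives $\alpha^*=0$. For $\mu<0$ the only solutions $Q$ of (2.1) at $X_0$ are the identity and the shift. For both,

$$PL(X_0+\alpha(Q-X_0);\mu)=PL(X_0;\mu)+\alpha^2\Big(\frac{n^2}4+\frac{\mu n}2\Big).$$

So $\alpha^*=0$ while $\mu>-n/2$, and the iterate remains the fractional point $X_0$. □

## 4. Lower bounds

The lower bounds must exclude every permutation, including those with a poor objective value. We first show that a small problem with a large linear term can be embedded in an instance of (1.1) with bounded entries.

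A *core* consists of:

- a set $I$ of $M\ge2$ indices, with a permutation $j\mapsto j^+$ of $I$;
- vectors $v_i\in[-1,1]^r$ for $i\in I$;
- symmetric matrices $A^\circ,B^\circ\in[-1,1]^{I\times I}$;
- an integer $s\ge20rM$.

For $i,j\in I$ and a permutation $\pi$ of $I$, put

$$C_{ij}=\frac s2\langle v_i-v_j,\,v_i-v_{j^+}\rangle,\qquad \Gamma^\pi_{ij}=C_{ij}+\sum_{k\in I}A^\circ_{ik}B^\circ_{\pi(k)j}.$$

Note that $C_{ij}=0$ when $i\in\{j,j^+\}$. In analogy with Definition 2.1, let

$$\mu^\circ=\max_\pi\min_{\sigma\ne\pi}\frac1{d(\pi,\sigma)}\sum_{i\in I}\big(\Gamma^\pi_{i\sigma(i)}-\Gamma^\pi_{i\pi(i)}\big).$$

**Lemma 4.1.** *For every core and every $n\ge2rs$, there are symmetric $A,B\in[0,1]^{n\times n}$ such that:*

*(a) $A$ has at most $2rs$ nonzero entries in each row, and at most $11r^3sM$ in total;*

*(b) $\mu^*\le\max\{\mu^\circ,-6M\}/248$;*

*(c) if $\mu^\circ\ge0$, then $\mu^*\ge0$.*

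*For a rational core, $A$ and $B$ can be computed in polynomial time in $n$ and the encoding length of the core.*

**Proof.** *Construction.* Divide the $n$ indices into levels. Levels $1,\dots,r$ have $s$ indices each, level $r+1$ has $4r^2M$ indices, and the top level is $I$. These are at most $2rs$ indices in all, and the rest form level $0$.

We first work with unnormalized matrices. Let $A$ be symmetric and zero except for the following entries and their transposes, where $1\le\lambda\le r$:

$$A_{ik}=\begin{cases}\lambda/r,& i\text{ in level }r+1,\ k\text{ in level }\lambda,\\ 3+v_i(\lambda),& i\in I,\ k\text{ in level }\lambda,\\ 1+A^\circ_{ik},& i,k\in I.\end{cases}$$

Its entries lie in $[0,4]$, and counting them gives (a).

The row sum $\Delta_i$ is $0$ on level $0$ and lies in $[4rM\lambda+2M,\,4rM\lambda+4M]$ on level $\lambda$. It equals $s(r+1)/2$ on level $r+1$ and is at least $2rs$ on $I$. Since $s\ge20rM$, whenever $i$ is in a higher level than $k$ we have

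$$\Delta_i-\Delta_k\ge2rM,\qquad\text{and}\qquad \Delta_i-\Delta_k\ge rs\ \text{ if }i\in I.\tag{4.1}$$

Put $w_j=(v_j+v_{j^+})/2$. Let $B'$ be the symmetric matrix that equals $B^\circ$ on $I\times I$, has $B'_{jk}=-w_j(\lambda)$ for $j\in I$ and $k$ in level $\lambda\in\{1,\dots,r\}$, and has all other blocks zero. Its columns have $\ell_1$-norm at most $M$ outside $I$, and at most $rs+M$ on $I$.

Let $y_j=\lambda/r$ on each level $\lambda\le r+1$, and $y_j=3$ on $I$. Define

$$B=B'-10(ye^T+ey^T),$$

whose entries lie in $[-61,1]$.

*Levels are preserved.* Fix any $P\in\Pi_n$ and put $G=APB$. Suppose that a permutation $\sigma$ does not map every level onto itself, and consider the highest level for which this fails. That level contains indices $i$ and $j'=\sigma(k)$ such that $j=\sigma(i)$ and $k$ lie in lower levels.

Exchanging the images of $i$ and $k$ changes the assignment cost by

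$$\begin{aligned}G_{ij'}+G_{kj}-G_{ij}-G_{kj'}&=(A_{i\cdot}-A_{k\cdot})P(B_{\cdot j'}-B_{\cdot j})\\&\le-10(\Delta_i-\Delta_k)(y_{j'}-y_j)+4\big(\|B'_{\cdot j'}\|_1+\|B'_{\cdot j}\|_1\big).\end{aligned}$$

If the level is $I$, then $y_{j'}-y_j\ge1$, and by (4.1) the bound is at most $-10rs+4(rs+2M)\le-12M$. Otherwise $y_{j'}-y_j\ge1/r$, and the bound is at most $-20M+8M=-12M$.

Two consequences follow. Every optimal assignment for the cost matrix $G$ preserves the levels. Also, taking $\sigma=\pi$ shows that $\mu(P)\le-6M$ unless $P$ preserves the levels.

*Reduction to the core.* Suppose that $P$ preserves the levels. For $i,j\in I$ we have

$$G_{ij}=-s\langle v_i,w_j\rangle+\sum_{k\in I}A^\circ_{ik}B^\circ_{\pi(k)j},$$

up to terms that depend on $i$ alone or on $j$ alone. Such terms do not affect differences of assignment costs. Since

$$C_{ij}=-s\langle v_i,w_j\rangle+\frac s2\|v_i\|^2+\frac s2\langle v_j,v_{j^+}\rangle,$$

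the block of $G$ on $I$ is equivalent to $\Gamma^\pi$. Comparing $P$ with permutations that differ from it only on $I$ gives $\mu(P)\le\mu^\circ$.

Conversely, suppose that $\mu^\circ\ge0$. Extend a permutation of $I$ attaining $\mu^\circ$ by the identity, and call the result $P$. Within each level other than $I$ the rows of $A$ coincide, so all assignments of that level to itself have the same cost. Hence $P$ is optimal among level-preserving assignments for $G$, and therefore among all assignments. Thus $\mu(P)\ge0$.

Finally, replace $A$ by $A/4$ and $B$ by $(B+61ee^T)/62$. This puts all entries in $[0,1]$ and divides every $\mu(P)$ by $248$, which proves (b) and (c). □

We use the following case of Assouad's embedding theorem [3]. Let $\varrho$ be arc length on the circle $\mathbb R/\mathbb Z$. There are positive integers $r_0,K$ and a map $x:\mathbb R/\mathbb Z\to\mathbb R^{r_0}$ such that

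$$\varrho(t,t')\le\|x(t)-x(t')\|^2\le K\varrho(t,t')\qquad\text{for all }t,t'.\tag{4.2}$$

We may assume $x(0)=0$.

**Theorem 4.1.** *There are absolute constants $c,N_0>0$ with the following property. For all integers $n\ge\Delta_0\ge N_0$ and $S_0\ge N_0$, there are symmetric $A,B\in[0,1]^{n\times n}$ such that $A$ has at most $\Delta_0$ nonzero entries in each row and at most $S_0$ in total, and*

$$\mu^*\le-c\min\{\Delta_0^{1/2},S_0^{1/3}\}.$$

**Proof.** Put $p=K+1$ and $r=r_0+p$. Let $L\ge r$ be a multiple of $2p$. Take $I=\mathbb Z_L$, $j^+=j+1$ and $s=40KL^2$, and set

$$A^\circ=B^\circ=zz^T,\quad z_i=(-1)^i,\qquad v_i=\Big(\frac{x(i/L)}{\sqrt K},\ \frac{e_{i\bmod p}}{\sqrt L}\Big),$$

where $e_0,\dots,e_{p-1}$ are the unit vectors of $\mathbb R^p$. These data form a core with $M=L$.

Let $h_{ij}$ be the distance in the cycle $\mathbb Z_L$ from $i$ to $\{j,j+1\}$. We claim that

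$$C_{ij}\ge10L\,h_{ij}.\tag{4.3}$$

This is clear if $h_{ij}=0$. Otherwise we use

$$2\langle v_i-v_j,v_i-v_{j+1}\rangle=\|v_i-v_j\|^2+\|v_i-v_{j+1}\|^2-\|v_j-v_{j+1}\|^2 .$$

By (4.2), the first $r_0$ coordinates contribute at least $(h_{ij}-K/2)/(KL)$ to the inner product. The last $p$ coordinates contribute $0$ or $1/L$. They contribute $1/L$ when $1\le h_{ij}<K$, because $i$, $j$ and $j+1$ are then distinct modulo $p$. In all cases the inner product is at least $h_{ij}/(2KL)$, which proves (4.3).

For a permutation $\pi$ of $I$ we have

$$\Gamma^\pi_{ij}=C_{ij}+\zeta z_iz_j,\qquad \zeta=\sum_kz_kz_{\pi(k)}\in[-L,L].$$

The identity and the shift $i\mapsto i-1$ have zero $C$-cost, with $\zeta=L$ and $\zeta=-L$ respectively. If $\pi$ is one of them and $\sigma$ is the other, then passing from $\pi$ to $\sigma$ changes the $\Gamma^\pi$-cost by $-2L^2=-2L\,d(\pi,\sigma)$.

Let $\pi$ be any other permutation, and put $H=\sum_ih_{i\pi(i)}$. Write $i-\pi(i)\equiv b_i+t_i\pmod L$ with $b_i\in\{0,1\}$ and $|t_i|=h_{i\pi(i)}$. Summing over $i$ shows that $\sum_ib_i$ is within $H$ of $0$ or of $L$. At most $H$ of the $t_i$ are nonzero. Hence $d(\pi,\sigma)\le2H$, where $\sigma$ is either the identity or the shift. Passing to this $\sigma$ changes the $\Gamma^\pi$-cost by at most

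$$-10LH+2L\,d(\pi,\sigma)\le-3L\,d(\pi,\sigma).$$

Thus $\mu^\circ\le-2L$, and Lemma 4.1 gives $\mu^*\le-L/124$.

It remains to choose $L$. Take the largest multiple of $2p$ with $80rKL^2\le\Delta_0$ and $440r^3KL^3\le S_0$. The numbers $r,K,p$ are absolute constants. For large enough $N_0$, we therefore have $L\ge r$, and $L$ is at least a constant multiple of $\min\{\Delta_0^{1/2},S_0^{1/3}\}$. □

All instances with the stated entry and sparsity bounds have $\tau_0\le\min\{\Delta_0^{1/2},S_0^{1/3}\}$. So Corollary 3.1 is optimal on this class up to a constant factor.

One might still hope to stop earlier on instances where $\mu^*$ is large. To rule this out we use a theorem of Darmann and Döcker [6]: Not-All-Equal 3-SAT is NP-complete even if there are no negations, each clause has three distinct variables, and each variable occurs in exactly four clauses. The problem asks for signs $\pm1$ for the variables such that no clause has three equal signs.

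**Theorem 4.2.** *Fix a rational $\delta\in(0,1]$ and let $\Delta_0=\lceil n^\delta\rceil$. Consider symmetric rational $A,B\in[0,1]^{n\times n}$ such that each row of $A$ has at most $\Delta_0$ nonzero entries. It is NP-hard to distinguish between*

$$\mu^*\ge0\qquad\text{and}\qquad\mu^*<-10^{-6}\sqrt{\Delta_0}.$$

*Consequently, unless P = NP, no polynomial-time algorithm finds a permutation KKT point of $QAP(-10^{-6}\sqrt{\Delta_0})$ on every such instance for which $QAP(0)$ has one.*

**Proof.** *The interaction matrix.* Take a formula as above. Call its variables and clauses *gadgets*, and number them $1,\dots,N$. Define a symmetric $N\times N$ matrix $J$ as follows. Put $J_{uu}=-1$ for each variable $u$. For each clause $g=(u_1,u_2,u_3)$ put

$$J_{gg}=J_{gu_1}=J_{gu_2}=\tfrac18,\qquad J_{gu_3}=-\tfrac14 .$$

All entries not determined by these rules and symmetry are zero. Every absolute row sum of $J$ is at most $2$.

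For $\xi\in\{\pm1\}^N$, each variable $u$ satisfies $\xi_u(J\xi)_u\le-1+4\cdot\frac14=0$. Each clause $g$ satisfies

$$\xi_g(J\xi)_g=\tfrac18\big(1+\xi_g(\xi_{u_1}+\xi_{u_2}-2\xi_{u_3})\big).\tag{4.4}$$

The inner sum is zero if the three signs are equal, and has absolute value at least $2$ otherwise. So a satisfiable formula admits $\xi$ with $\xi_g(J\xi)_g\le0$ for all gadgets $g$. For an unsatisfiable formula, every $\xi$ has a clause for which (4.4) equals $1/8$.

*The core.* Choose $n$, polynomially bounded in $N$, so that $\Delta_0\ge640(2N)^6$. Let $q$ be the largest power of two with $640q^6\le\Delta_0$. Then $q>N$. Put

$$L=q^3,\quad I=\{1,\dots,N\}\times\mathbb Z_L,\quad(g,t)^+=(g,t+1),\quad r=4q,\quad s=80q^5 .$$

Here $M=NL\le q^4$, so $s\ge20rM$. Also $2rs=640q^6\le\Delta_0\le n$.

Write $t=t_1q^2+t_2q+t_3$ in base $q$, and give the index $(g,t)$ the word

$$(g,\ t_1,\ t_2-t_1,\ t_3-t_2)\in\mathbb Z_q^4 .$$

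Distinct indices have distinct words. Adding $1$ to $t$ modulo $L$ raises the last one, two or three digits by $1$ modulo $q$. Hence the words of $j$ and $j^+$ differ in exactly one letter.

Let $v_i\in\{\pm1\}^{4q}$ be the concatenation of the four rows of a Sylvester–Hadamard matrix of order $q$ that are indexed by the letters of $i$. If $h(i,j)$ denotes the Hamming distance between words, then $\|v_i-v_j\|^2=2q\,h(i,j)$. Therefore

$$C_{ij}=40L^2\big(h(i,j)+h(i,j^+)-1\big).$$

This is zero for $i\in\{j,j^+\}$ and at least $40L^2$ otherwise.

For $i=(g,t)$ write $g(i)=g$ and $z_i=(-1)^t$. Set $A^\circ_{ik}=J_{g(i)g(k)}z_iz_k$ and $B^\circ_{ik}=z_iz_k$. Then

$$\Gamma^\pi_{ij}=C_{ij}+z_iz_j\varphi_{g(i)},\qquad \varphi_g=\sum_{k\in I}J_{g\,g(k)}z_kz_{\pi(k)},\qquad|\varphi_g|\le2L .$$

*Pure gadgets.* Call a gadget $g$ *pure* for a permutation $\sigma$ if all its $L$ rows have zero $C$-cost. In that case $\sigma$ acts on $\{g\}\times\mathbb Z_L$ either as the identity or as the shift $t\mapsto t-1$. We assign these two states the signs $\xi_g=1$ and $\xi_g=-1$.

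Under $\Gamma^\pi$, the rows of a pure gadget have total cost $\xi_gL\varphi_g$. The rows of an impure gadget have total cost at least $40L^2-2L^2=38L^2$. If all gadgets are pure for $\pi$ itself, with sign vector $\xi$, then $\varphi=LJ\xi$.

*Satisfiable formulas.* Choose $\xi$ with $\xi_g(J\xi)_g\le0$ for all $g$, and let $\pi$ be the corresponding permutation. The rows of gadget $g$ cost $-L|\varphi_g|$, which is the least possible under any $\sigma$. Hence $\mu^\circ\ge0$, and Lemma 4.1(c) gives $\mu^*\ge0$.

*Unsatisfiable formulas.* Let $\pi$ be arbitrary. Suppose first that $b\ge1$ gadgets are impure. Replace $\pi$ by the identity on these gadgets. The result is a permutation, because $\pi$ maps each pure gadget onto itself. At most $bL$ rows change, and the cost changes by at most $b(2L^2-38L^2)=-36bL^2$.

Suppose instead that all gadgets are pure. Then some clause $g$ has $\xi_g\varphi_g=L/8$. Switching its state changes $L$ rows and changes the cost by $-L^2/4$.

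In both cases the change per altered row is at most $-L/4$, so $\mu^\circ\le-L/4$. The choice of $q$ gives $L>\frac18\sqrt{\Delta_0/640}$. By Lemma 4.1(b),

$$\mu^*\le-\frac L{992}<-10^{-6}\sqrt{\Delta_0}.$$

The reduction takes polynomial time. The last assertion follows because the KKT property of a given permutation can be checked by solving one LAP. □

## 5. Conclusions and further discussion

We have replaced the finite termination theorem of [14] by a quantitative one of optimal worst-case order. For dense symmetric data in $[0,1]$, the concavity argument requires a parameter of order $-n^2$ in the worst case. LagSA itself needs order $-n$, and LagSA with arc moves needs only order $-\sqrt n$. For sparse flows the last order becomes $-\min\{\Delta^{1/2},S^{1/3}\}$. Permutation KKT points need not exist at parameters of smaller order. Finding one at a parameter of smaller order than $\sqrt n$ is NP-hard even when the unpenalized relaxation has one.

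The constants in the lower bounds are small, and we have not tried to optimize them. The example in Theorem 3.2(b) does not start at the center of $P_n$, which is the starting point used in the experiments of [14]. Our results are theoretical, and we have not tested the effect of arc moves on benchmark instances. It remains open to find the best constant in Corollary 3.1 and to decide whether fewer than order $n^{3/2}$ LAPs suffice.
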